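# Rigidity of Bayes-Optimal Subgraph Reasoning Models for Inductive Knowledge Graph Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph reasoning models score a missing triplet by passing messages over a subgraph around it, and their generalization theory assumes that this subgraph determines the distribution of the label. We ask which of these models can be Bayes-optimal, for any distribution of knowledge graphs, when triplets are hidden at random. We classify them for the two standard architectures, allowing arbitrary message, update, and readout functions. A Bayes-optimal model of the NBFNet type is the discrete derivative of a pairwise term plus a finite linear combination of non-backtracking closed-walk counts, and we determine which combinations occur. On simple graphs this leaves at most six parameters at any depth. If its scores are bounded, the model uses only the triplets that directly join the head and the tail. A Bayes-optimal model of the GraIL type on 2-hop enclosing subgraphs is generated by four explicit families of patterns and needs only two layers. This fails at three hops. Both classifications persist under small uniform errors.

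## 1. Introduction

A knowledge graph (KG) stores facts as triplets, and inductive knowledge graph completion (KGC) predicts missing triplets among entities that were not seen in training. Subgraph reasoning models such as GraIL (Teru et al., 2020), NBFNet (Zhu et al., 2021), and RED-GNN (Zhang & Yao, 2022) do so by passing messages around the queried triplet.

Hwang et al. (2025) describe these models as a subgraph extractor followed by a Subgraph Message-Passing Neural Network (SMPNN). They measure stability by the Relational Tree Mover's Distance (RTMD) and assume that each label is drawn conditionally on the extracted subgraph. Their training labels come from a random split of one KG into observed and hidden triplets. The labels and the subgraphs therefore come from the same random object, and the conditional distribution cannot be chosen freely.

In this paper, we ask *which subgraph reasoning models can be the true posterior of a randomly split KG*. We call such models exact. Although these architectures express many logical rules, very few of their scores turn out to be exact. Our contributions are the following.

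- We classify the exact models of the NBFNet type at every depth (Theorem 4.2). They form a finite-dimensional space, although no parametric form or regularity is assumed.
- We classify the exact models on 2-hop enclosing subgraphs (Theorem 4.5), and show that the classification fails at three hops (Proposition 4.6).
- We show that an exact model of the NBFNet type is determined by its scores on paths and entity pairs, and cannot use multi-hop evidence if it is bounded (Corollaries 5.1 and 5.2).
- We extend both classifications to models that are only approximately right, for a single distribution of a single size (Theorem 5.3).

## 2. Related Work

**Expressivity and Optimality of Message Passing.** Huang et al. (2023) and Qiu et al. (2024) characterize the rules that conditional message passing can express. Baranwal et al. (2023) and Chung et al. (2024) fix a block model or a graphon and prove guarantees for a suitable network. We fix the architecture and let the distribution be arbitrary. The path counts in Theorem 4.2 are close to the features of Lao & Cohen (2010).

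**Compatible Conditional Distributions.** Separately specified conditionals need not come from a joint distribution (Besag, 1974; Heckerman et al., 2000). The closest precedent for our results is Frank & Strauss (1986), who use the Hammersley–Clifford theorem to show that homogeneous Markov graphs are generated by stars and triangles. Snijders et al. (2006) weaken the Markov assumption and propose $k$-triangles and independent two-paths, which are the books of Definition 4.4. These works restrict which edges a conditional may depend on. We use their Möbius expansion, but we also restrict how the conditional is computed.

**Counting by Color Refinement.** Message passing cannot distinguish covers of the same graph (Angluin, 1980). Neuen (2024) and Lanzinger & Barceló (2024) determine which subgraph counts, and which finite linear combinations of them, are Weisfeiler–Leman invariant. Lemma B.3 is a simple relative of their results. Our energies may involve infinitely many patterns, and only their derivatives are constrained, so the main work lies in Propositions C.2 and D.1. The threshold seven in Corollary 4.3 also occurs for cycle counts under 2-WL (Fürer, 2017; Arvind et al., 2020).

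## 3. Bayes-Optimal Subgraph Reasoning

### 3.1. Randomly Split Knowledge Graphs

Fix a finite set of relations $\mathcal R$. A KG is a finite set of triplets $(u,r,v)$ with $u\ne v$ and $r\in\mathcal R$. We regard it as a multigraph in which $(u,r,v)$ reads $r$ from $u$ to $v$ and $r^{-1}$ from $v$ to $u$. Distances and cycles ignore directions, and two parallel triplets form a cycle of length two.

Let $K$ be a random KG on $n$ entities. Each of its triplets is observed independently with a fixed probability $p\in(0,1)$. For an observed set $F$ and a triplet $e\notin F$, put $\pi(e\mid F)=\mathbb P(e\in K\mid F)$.

### 3.2. Subgraph Reasoning Models

The depth-$L$ relational computation tree of $v$ has root $v$ and, for each step from $v$ to a neighbor $u$, a branch carrying the letter of that step and the depth-$(L-1)$ tree of $u$. Entity names are erased and initial labels are kept. Throughout, $L\ge1$.

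**Definition 3.1 (Tail-Readout Model).** The *view* of a query $(h,q,t)$ consists of $q$ and the depth-$L$ tree of $t$ in $F$, with all occurrences of $h$ marked. A tail-readout model is any real function of this view. As usual, each triplet is also scored through its inverse query $(t,q^{-1},h)$.

**Definition 3.2 (Enclosing Model).** Let $U\ni h,t$ be the largest set such that every other member of $U$ is within distance $k$ of both $h$ and $t$ in the induced KG $F[U]$. Mark $h$ and $t$, and label the other entities by these two distances. The *view* consists of $q$ and the multiset of depth-$L$ trees in $F[U]$. A $k$-hop enclosing model is any real function of this view.

Definition 3.1 covers NBFNet and RED-GNN as instantiated by Hwang et al. (2025). In Definition 3.2, $U$ is the intersection of the $k$-hop neighborhoods after repeated pruning of distant entities (cf. Teru et al., 2020). Two enclosing subgraphs have the same view precisely when their RTMD is zero, so the definition covers every score that is stable with respect to RTMD. Conversely, every function of a view is an SMPNN with unrestricted component functions, since the countably many trees and multisets can be encoded injectively.

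### 3.3. Exact Models

**Definition 3.3 (Exact Model).** A model $f$ is *exact* if, for every $n$, there are a number $b_n$ and a random KG on $n$ entities, with every observed set having positive probability, such that
$$f(F,e)=\ln\pi(e\mid F)+b_n\qquad\text{for all }F\text{ and all }e\notin F .$$
For a tail-readout model, this is required of both queries for $e$.

The offset lets the base rate depend on the size of the KG. A fixed link function can be absorbed into the readout.

An *energy* is an isomorphism-invariant real function $H$ on KGs with $H(\emptyset)=0$. For $e\in P$, write $\partial H(P,e)=H(P)-H(P-e)$.

**Lemma 3.4 (Energy of an Exact Model).** *A model $f$ is exact if and only if there is an energy $H$ with $f(F,e)=\partial H(F+e,e)$ for all queries. In that case the observed KG has distribution proportional to $z_n^{|F|}\exp H(F)$ for some $z_n>0$.*

The proof is in Appendix A. Classifying the energies thus classifies both the exact models and the distributions of observed KGs on which they are right.

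## 4. Classification of Exact Models

### 4.1. Tail-Readout Models

A walk is *non-backtracking* if no step reverses the preceding one. For a word $w$ in the letters $r^{\pm1}$, let $N_w(F)$ count the closed walks reading $w$ that are non-backtracking, including across their starting point. Let $\mathcal W_L$ contain one word from each class of words of length $3,\dots,L+1$ under rotation and inversion. An energy is *pairwise* if it has the form $\sum_{\{u,v\}}\psi(F[\{u,v\}])$ for an energy $\psi$.

**Definition 4.1 (Balanced Coefficients).** Let $N_w^{\pm}(P,e)$ count the walks in $N_w(P)$ that cross $e$ in both directions. A vector $c\in\mathbb R^{\mathcal W_L}$ is *balanced* if $\sum_w c_wN^\pm_w(P,e)=0$ for all $P$ and all $e\in P$.

Such a walk uses at most $L$ triplets, so it suffices to check $|P|\le L$, and balance is a finite linear system. A word that never uses a relation with both signs is unconstrained.

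**Theorem 4.2 (Exact Tail-Readout Models).** *The energies of exact depth-$L$ tail-readout models are precisely*
$$H=H_0+\sum_{w\in\mathcal W_L}c_wN_w,$$
*where $H_0$ is pairwise and $c$ is balanced.*

The proof is in Appendix C. It also shows that the score is a polynomial in the numbers of non-backtracking walks between $h$ and $t$. The theorem has a particularly short form for simple undirected graphs, where each orientation of a pair is scored on its own as in Definition 3.1.

**Corollary 4.3 (Six Parameters).** *On simple undirected graphs, the energies of exact depth-$L$ tail-readout models are precisely*
$$H(F)=c_2|F|+\sum_{k=3}^{\min(L+1,\,7)}c_kN_k(F),$$
*where $N_k$ counts the non-backtracking closed walks of length $k$.*

### 4.2. Enclosing Models

We next consider two hops, the radius used in the experiments of Hwang et al. (2025). A *pattern* is a nonempty KG up to isomorphism.

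**Definition 4.4 (Basic Patterns).** The basic patterns are:

1. single triplets, and connected bridgeless patterns on two or three entities;
2. *thick stars*, in which a center is joined to each of at least three leaves by at least two triplets;
3. *books*, in which two poles are joined by a possibly empty set of triplets, called the spine, and each of $j\ge2$ further entities, called pages, is joined to each pole by exactly one triplet;
4. *tetrahedra*, which have four entities and exactly one triplet on each pair.

If $B$ is not a book, let $I_B(F)$ count the subsets of $F$ isomorphic to $B$. If $B$ is a book with $j$ pages, order its poles and let $I_B(F)$ count the triples $(u,v,\Pi)$ with the following properties. The entities $u\neq v$ carry the spine. The set $\Pi$ consists of $j$ distinct two-step paths from $u$ to $v$ with the same multiset of words as in $B$. These paths do not all have the same middle entity.

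**Theorem 4.5 (Exact 2-Hop Enclosing Models).** *For every $L\ge2$, the energies of exact depth-$L$ 2-hop enclosing models are precisely*
$$H=\sum_{B\text{ basic}}c_BI_B,\qquad c_B\in\mathbb R .$$
*In particular, every exact model is computed with two layers.*

The sum is finite on each KG. The proof is in Appendix D. GraIL measures the distance to each end of the query along paths that avoid the other end. The necessity proof applies to that convention as well.

**Proposition 4.6 (Failure at Three Hops).** *Let $r\ne s$ be relations. Let $J$ be any pattern in which $r$ joins all ordered pairs of distinct entities and $s$ is a strict linear order, the other relations being arbitrary. Some exact depth-3 3-hop enclosing model has an energy that equals $1$ on $J$ and vanishes on every KG containing no copy of $J$.*

Thus three hops let an exact model memorize arbitrarily large dense patterns.

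## 5. Generalization and Stability of Exact Models

### 5.1. Generalization from Small Knowledge Graphs

For general stable models, generalization bounds depend on the distance between the training KG and the inference KG. Exact tail-readout models are instead determined by a finite set of queries.

**Corollary 5.1 (Paths Determine the Model).** *Suppose two exact depth-$L$ tail-readout models agree whenever $F$ involves only $h$ and $t$, and whenever $F$ is a path of length at most $L$ from $h$ to $t$. Then they agree on every query in every KG.*

### 5.2. Bounded Models

**Corollary 5.2 (Bounded Exact Models Are Pairwise).** *If an exact tail-readout model has bounded scores, then its score depends only on $q$ and the triplets between $h$ and $t$.*

This applies when the norm bounds in Appendix A of Hwang et al. (2025) are imposed on all KGs. It also applies when the final representation is layer-normalized before a continuous readout.

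### 5.3. Approximately Exact Models

**Theorem 5.3 (Stability of the Classification).** *Fix $\mathcal R$, a depth, one of the architectures above, and a degree bound $\Delta$. There are $n_0$ and $C$ with the following property. Take any random KG on $n\ge n_0$ entities for which every observed set has positive probability, and any set $F_0$ of triplets avoiding the first $n_0$ entities. Suppose that a model $f$ and a number $b$ satisfy*
$$|f(F_0\cup F,e)-\ln\pi(e\mid F_0\cup F)-b|\le\varepsilon$$
*for all queries with $F+e$ on the first $n_0$ entities. Then some exact model $f^*$ of the same architecture and depth satisfies $|f-f^*|\le C\varepsilon$ on every query in every KG of maximum degree at most $\Delta$.*

The constants do not depend on $n$, on the distribution, or on the size of the inference KG. The results of this section are proved in Appendix E.

## 6. Examples

Consider the rule $q(x,y)\leftarrow r(x,z)\wedge s(z,y)$, and let $F_j$ consist of $j$ internally disjoint paths reading $rs$ from $h$ to $t$. A two-layer tail-readout model can express the rule, with score $\mathbb 1[j\ge1]$. By Theorem 4.2, however, the score of an exact tail-readout model on $F_j$ is a polynomial in $j$. No such model, of any depth, agrees with the rule on all $F_j$.

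An exact 2-hop enclosing model can assign any sequence of scores to $F_0,F_1,\dots$. Indeed, $F_j+(h,q,t)$ is basic for every $j$, and the coefficients of these patterns can be chosen successively.

In the other direction, let $F$ be a path of length four from $h$ to $t$ whose relations are distinct and differ from $q$. An exact depth-4 tail-readout model can score it differently from the empty KG, while its pruned 2-hop enclosing subgraph has no triplets. The two classes of exact models are therefore incomparable.

## 7. Conclusion and Future Works

We determined the subgraph reasoning models that can be the posterior of a randomly split KG. For tail-readout models and 2-hop enclosing models, this requirement reduces arbitrary networks to explicit log-linear families.

The results concern calibrated scores and independent hiding. They do not classify models that only rank the candidates of each query correctly. Theorem 5.3 assumes uniform error, and its constants are not explicit. Average-case versions, unpruned enclosing subgraphs, and readouts that combine both queries remain open.

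## Impact Statement

This work is theoretical. It identifies limits on interpreting the scores of KGC models as probabilities.

## A. Proof for Lemma 3.4

Let $\mu$ and $\nu$ be the laws of $K$ and of the observed set. Then
$$\pi(e\mid F)=\frac1{\nu(F)}\sum_{K\supseteq F+e}\mu(K)p^{|F|}(1-p)^{|K|-|F|}=\frac{1-p}{p}\cdot\frac{\nu(F+e)}{\nu(F)}.\tag{1}$$
This is an analogue of the formula of Robbins (1956). Related ratios appear in Vallès-Català et al. (2017).

If $f$ is exact, then on $n$ entities it is the derivative of
$$H(F)=\ln\frac{\nu(F)}{\nu(\emptyset)}+|F|\Big(b_n+\ln\frac{1-p}{p}\Big).$$
Thus $H(F)$ is the sum of the scores obtained by inserting the triplets of $F$ one at a time. It therefore depends neither on $n$ nor on entity names.

Conversely, given $H$, let $\nu(F)\propto z^{|F|}\exp H(F)$. Inverting the random deletion gives the signed measure
$$\mu(K)=\sum_{F\supseteq K}p^{-|K|}(1-1/p)^{|F\setminus K|}\nu(F)\ \propto\ (z/p)^{|K|}\big(\exp H(K)+O(z)\big),$$
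which has total mass one. For fixed $n$ and small $z>0$ it is positive, and (1) gives exactness. ∎

## B. Branched Covers

From now on we call entities vertices and triplets edges. Let $\Phi(P,e)$ be an isomorphism-invariant function of a KG and one of its edges. Define
$$\widehat\Phi(P,e)=\sum_{e\in Q\subseteq P}(-1)^{|P\setminus Q|}\Phi(Q,e),\qquad \widehat H(P)=\sum_{Q\subseteq P}(-1)^{|P\setminus Q|}H(Q).$$
Then $\Phi(P,e)=\sum_{e\in Q\subseteq P}\widehat\Phi(Q,e)$, and $\widehat{\partial H}(P,e)=\widehat H(P)$ for *every* $e\in P$. A pattern is *active* if $\widehat H(P)\ne0$. If some edge $a\in P-e$ satisfies $\partial H(Q,e)=\partial H(Q-a,e)$ whenever $e\in Q\subseteq P$, then the terms cancel in pairs and $P$ is inactive.

We say that $Q$ *lies above* $P$ if a map of vertices carries the edges of $Q$ onto those of $P$, preserving relations and directions. Such a map does not increase distances. If $P$ and $Q$ have equally many vertices, it is an isomorphism.

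**Definition B.1 (Branched Cover).** Let $e\in P$, and let $Z$ consist of one or both ends of $e$. A $Z$-cover of degree $m$ keeps the vertices of $Z$ and replaces each other vertex $v$ by $(v,1),\dots,(v,m)$. Its edges are as follows.

- An edge $a=(u,r,v)$ avoiding $Z$ lifts to the edges $((u,i),r,(v,\sigma_a(i)))$, where $\sigma_a$ is a permutation.
- An edge other than $e$ with exactly one end in $Z$ lifts to all $m$ copies.
- An edge with both ends in $Z$ is kept once. If $|Z|=1$, only the first copy of $e$ is kept.

The unique lift of $e$ is again called $e$. The *trivial cover* $A$ uses identity permutations, and so consists of $m$ *sheets* glued along $Z$. A subset of a cover is *full* if it projects onto $P$. We call $\Phi$ *$Z$-invariant* if its value on a $Z$-cover never depends on the permutations.

A tail-readout score with $h$ marked is $\{h\}$-invariant. Indeed, delete $e$ from the cover. By induction on depth, the tree of each vertex depends only on its projection and on $m$.

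An enclosing score is $\{h,t\}$-invariant. Paths to $h$ or $t$ both lift and project, so the set $U$ and the labels in the cover are pulled back from $P-e$. The same induction then applies.

For every $g$ there is a cover $A'$ such that $A'-Z$ has girth greater than $g$. To obtain it, use the residual finiteness of the free group on the edges to choose a finite quotient in which no nontrivial reduced word of length at most $g$ vanishes. Let $\sigma_a$ be right multiplication by $a$ on this quotient. Below, $A'$ always denotes such a cover with $g$ sufficiently large, and $A$ is the trivial cover of the same degree.

**Lemma B.2 (Cover Identity).** *If $\Phi$ is $Z$-invariant, then*
$$\sum_{Q\subseteq A\text{ full}}\widehat\Phi(Q,e)=\sum_{Q\subseteq A'\text{ full}}\widehat\Phi(Q,e).\tag{2}$$

*Proof.* For $e\in P'\subseteq P$, the preimages of $P'$ in $A$ and $A'$ are covers of $P'$, so $\Phi$ agrees on them. Hence the sums of $\widehat\Phi(Q,e)$ over the subsets $Q\ni e$ that project into $P'$ agree. Apply Möbius inversion in $P'$. ∎

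We mostly use the following consequence for $\Phi=\partial H$.

> **Transfer principle.** If $P$ is active and every active full subset of $A$ lies in one sheet, then $A'$ has an active full subset.

Indeed, the left side of (2) is then a positive multiple of $\widehat H(P)$.

**Lemma B.3 (Largest Patterns).** *Let $\Phi$ be $Z$-invariant, with $\widehat\Phi$ vanishing on patterns with more than $n$ vertices. If $P$ has $n$ vertices and $P-Z$ contains a cycle, then $\widehat\Phi(P,e)=0$.*

*Proof.* A full subset with at most $n$ vertices projects isomorphically onto $P$. There is at least one in $A$ and none in $A'$. Apply (2). ∎

## C. Proof for the Classification of Tail-Readout Models

Let $H$ be the energy of an exact depth-$L$ tail-readout model. Since both queries compute $\partial H$, it is invariant at either end of $e$.

### C.1. Locality

**Lemma C.1.** *Let $P$ be active with at least two edges. Then any two vertices are within distance $L$, and every edge lies on a cycle of length at most $L+1$.*

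*Proof.* Let $e\in P$ have ends $h,t$, in either order. An edge that is absent from the depth-$L$ tree of $t$ in $P-e$ is absent from that tree in every subset, and would make $P$ inactive. This proves the first claim.

Suppose that $h$ and $t$ are at distance greater than $L$ in $P-e$, and let $e\in Q\subseteq P$. The tree of $t$ in $Q-e$ has no mark. The score is therefore unchanged if the query uses a new isolated vertex in place of $h$. The inverse of that query sees a single unmarked node. Hence $\partial H(Q,e)$ does not depend on $Q$, and $P$ is inactive. ∎

### C.2. Unfolding a Pattern to a Cycle

**Proposition C.2.** *Above every active pattern with at least three vertices there is an active cycle. Consequently, active patterns have at most $L+1$ vertices.*

*Proof.* The second claim follows from the first and Lemma C.1.

Call vertices and edge midpoints *points*, and give each half-edge length $\frac12$. The subdivided graph is bipartite, so each half-step changes the distance to a fixed point by exactly $\frac12$. Among the active patterns above the given one, let $D$ be the largest distance between two points of one pattern. It exists by Lemma C.1. The midpoint of an edge and a third vertex show that $D\ge\frac32$.

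Let $\mathcal U$ be the set of these patterns that attain $D$. Every active pattern above a member of $\mathcal U$ belongs to $\mathcal U$. Call a vertex *remote* if some point is at distance at least $D-\frac12$ from it. Lifts of remote vertices are remote.

**Step 1: unfolding at a remote vertex.** Let $P\in\mathcal U$ and $\operatorname{dist}(x,h)\ge D-\frac12$. Then $x$ is a point of $P-h$. Choose an edge $e$ at $h$ and consider the $\{h\}$-covers.

An active full $Q$ contains a lift $x'$ of $x$. A path from $x'$ through $h$ to another vertex has length at least $D+\frac12$. Hence every vertex of $Q-h$ is within distance $D$ of $x'$ inside $Q-h$. In $A$, this confines $Q$ to one sheet. By the transfer principle there is an active full $Q\subseteq A'$. The graph $Q-h$ has radius at most $D$ about $x'$ and has no short cycles, so it is a tree. We call $Q\in\mathcal U$ an *unfolding* of $P$ at $h$.

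The projection is injective on the edges at each vertex other than $h$. Every cycle of $Q$ passes through $h$. Its image is therefore a closed walk from $h$ that does not backtrack in its interior, and so contains a cycle of $P$. In particular, unfolding does not decrease the girth.

**Step 2: reaching girth $2D$.** Choose points $x,y$ of $P\in\mathcal U$ at distance $D$. Let $Z_x$ be $\{x\}$ if $x$ is a vertex, and the two ends of its edge otherwise. Define $Z_y$ likewise. All vertices of $Z_x\cup Z_y$ are remote.

Unfold successively at one lift of each of these vertices. Applying the last paragraph of Step 1 at every stage, each cycle of the final pattern projects to a closed walk in $P$ that visits all of $Z_x\cup Z_y$. Such a walk has length at least $2D$:

- If $x$ and $y$ are vertices, this is immediate.
- If exactly one is a midpoint, the three vertices have pairwise distances $D-\frac12$, $D-\frac12$, and $1$.
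- If both are midpoints, then $D\ge2$ is an integer, and the distances between $Z_x$ and $Z_y$ are at least $D-1$. According to the cyclic order of the four visits, the length is at least $2+2(D-1)$ or $4(D-1)$.

Thus $\mathcal U$ has a member of girth at least $2D$. Call such members *tight*. Unfoldings of tight patterns are tight.

**Step 3: geometry of tight patterns.** We use the standard argument on opposite points in a generalized polygon (Van Maldeghem, 1998). In a tight pattern, two distinct non-backtracking walks with the same ends have total length at least $2D$. Hence every non-backtracking walk of length at most $D$ is a geodesic. All degrees are at least two by Lemma C.1, so such walks can always be extended, and every vertex is remote.

Suppose that $\operatorname{dist}(x,y)=D$. Every half-step from $x$ must decrease the distance to $y$, and so begins a geodesic. By the girth bound, geodesics with different first steps meet only at their ends. Thus $\deg x\le\deg y$, and by symmetry
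$$\operatorname{dist}(x,y)=D\ \Longrightarrow\ \deg x=\deg y.\tag{3}$$

Next, we claim that
$$P\text{ tight},\quad P-u\text{ a tree},\quad 0<\operatorname{dist}(v,u)<D\ \Longrightarrow\ \deg v=2.\tag{4}$$
Otherwise, fix a geodesic from $v$ to $u$, and choose two edges $a_1,a_2$ at $v$ other than its first edge. Walk from the midpoint of $a_1$ through $v$ and along $a_2$, continuing without backtracking to total length $D$. The other direction at the midpoint begins a second geodesic to the same endpoint. Together they form a cycle of length $2D$ containing $a_1$ and $a_2$.

This cycle contains $u$, so one of its arcs from $v$ to $u$ has length at most $D$. That arc and the fixed geodesic are distinct and have total length less than $2D$. This contradiction proves (4).

**Step 4: reaching a cycle.** By unfolding once, take a tight $P$ with $P-u$ a tree. A neighbor $u'$ of $u$ has degree two by (4). Let $Q$ be an unfolding of $P$ at $u'$.

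Suppose that a vertex $v\ne u'$ of $Q$ has degree at least three. By (4), it is at distance $D$ from $u'$. A geodesic between them projects to a non-backtracking walk of length $D$, which is a geodesic of $P$. By (3), the image of $v$ has degree two. This contradicts injectivity on the edges at $v$.

Hence all vertices of $Q$ other than $u'$ have degree two. Since $Q-u'$ is a tree, $Q$ is a cycle. ∎

### C.3. Proof for Theorem 4.2

**Sufficiency.** Let $X_\alpha(v)$ count the non-backtracking walks in $F$ from $v$ to $h$ that read $\alpha$, so that $X_\emptyset(v)=\mathbb 1[v=h]$. We use a labeled form of the classical recursion for such walks. The number $X_{s\beta}(v)$ is the sum of $X_\beta(u)$ over the steps $v\to u$ reading $s$, except that for $\beta=s^{-1}\gamma$ one subtracts
$$\big(\deg_s(v)-\mathbb 1[\gamma\text{ begins with }s]\big)X_\gamma(v).$$
Here $\deg_s(v)$ counts the steps from $v$ reading $s$. By induction, the view determines $X_\alpha(t)$ for $|\alpha|\le L$. Reversing the walks shows that the inverse view does too.

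Write $\partial N_w=N_w^{\to}+N_w^\pm$, where $N_w^\to$ counts the walks that cross $e$ at least once and always in the same direction. Fix the positions at which such a walk crosses $e$. The remaining segments are independently chosen non-backtracking walks between $h$ and $t$ in $F$. Hence $N_w^\to$ is a polynomial in the $X_\alpha(t)$. The same holds for $\partial H_0$, since the one-letter counts are the indicators of the edges between $h$ and $t$. If $c$ is balanced, then $\partial H=\partial H_0+\sum c_wN_w^\to$ is computed by both queries, and Lemma 3.4 applies.

**Necessity.** The coefficient $\widehat N_w(P)$ counts the walks in $N_w(P)$ that use every edge of $P$. It vanishes on forests and on cycles longer than $w$. Among cycles of length $|w|$, it is nonzero only on the one reading $w$. Working downwards in length, we can therefore choose $c$, and then a pairwise $H_0$, so that
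$$H'=H-H_0-\sum_wc_wN_w$$
has zero coefficients on all cycles and all two-vertex patterns. By Lemma C.1, its coefficients also vanish on forests. By Proposition C.2, only finitely many are nonzero. The function
$$\Phi=\partial H-\partial H_0-\sum_wc_wN_w^\to=\partial H'+\sum_wc_wN_w^\pm$$
is computed by both queries, so it is invariant at either end of $e$.

We now expand $N_w^\pm$ according to the positions at which the walk crosses $e$. Discard the choices that contribute zero because a segment is empty, is closed of length one, is closed and reads $ss^{-1}$, or would be $e$ itself. For each remaining choice, start from $e$ and attach one path or cycle per segment, with the required word and ends and with new internal vertices. Merge identical edges between $h$ and $t$. Call the result $(B,e)$ a *bouquet*. Since the walk crosses $e$ in both directions, a bouquet has a cycle through $h$ avoiding $t$, and a cycle through $t$ avoiding $h$.

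The contribution $M_{B,e}(P,e)$ of this choice is a product, over the attached paths and cycles, of numbers of non-backtracking walks in $P-e$. It depends only on the isomorphism type of $(B,e)$, because reversal preserves these numbers and one-letter counts are $0$ or $1$. Its coefficient $\widehat M_{B,e}(P,e)$ counts the tuples of walks whose union is $P-e$. This is positive for $(P,e)=(B,e)$, and vanishes unless $(B,e)$ lies above $(P,e)$. Collecting terms gives a finite sum
$$\sum_wc_wN_w^\pm=\sum_{(B,e)}\gamma_{B,e}M_{B,e}.$$
Set $\gamma_{P,e}=0$ when $(P,e)$ is not a bouquet. It remains to show that $H'=0$ and $\gamma=0$.

Otherwise, choose $P$ with the most vertices such that $\widehat{H'}(P)\ne0$ or some $\gamma_{P,e}\ne0$. By Lemma B.3,
$$\widehat{H'}(P)+\kappa_e\gamma_{P,e}=0\quad\text{whenever deleting one end of }e\text{ leaves a cycle},\tag{5}$$
for some numbers $\kappa_e>0$.

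Suppose that $(P,e)$ is a bouquet for some $e$. Choose an internal vertex $u$ of a cycle attached at $t$, and an edge $e'$ at $u$. Then $P-u$ contains a cycle. Also, $(P,e')$ is not a bouquet, since $u$ has degree two. Equation (5) for $e'$ gives $\widehat{H'}(P)=0$. It then gives $\gamma_{P,e}=0$ for every $e$ that makes $P$ a bouquet, contrary to the choice of $P$.

So $P$ is not a bouquet for any edge, and $\widehat{H'}(P)\ne0$. By (5), every cycle of $P$ contains every vertex. Hence $P$ is a forest, has two vertices, or is a cycle. But $\widehat{H'}$ vanishes on all of these. ∎

### C.4. Proof for Corollary 4.3

Branched covers of simple graphs are simple, so the preceding proofs apply with a single letter $s=s^{-1}$. In the expansion of $\partial N_k$, record the direction of each crossing along with its position. Closed segments now have length at least three, so $N_k^\pm=0$ for $k\le7$.

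Suppose that the largest $k$ with $c_k\ne0$ is at least eight. Let $P$ consist of disjoint cycles of lengths $3$ and $k-5$ joined by an edge $e$. Then $N_k^\pm(P,e)>0$, while $N_j^\pm(P,e)=0$ for $j<k$. Thus $c$ is not balanced. ∎

## D. Proof for the Classification of Enclosing Models

Let $H$ be the energy of an exact 2-hop enclosing model. The set $U$ can only shrink when edges are deleted, and deleting an edge at a vertex outside $U$ does not change the view. Every active pattern $P$ therefore has the following property.

> $(*)$ For every $e\in P$, each vertex other than the ends of $e$ is within distance two of both ends in $P-e$.

In particular, any two vertices are within distance two, and active patterns with at least three vertices are bridgeless.

### D.1. Unfolding a Pattern to a Basic Pattern

**Proposition D.1.** *Let $H\neq0$ be an energy such that $\partial H$ is $\{h,t\}$-invariant and all active patterns satisfy $(*)$. Then some basic pattern is active.*

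*Proof.* A *gap* $(e,x)$ consists of an edge $e$ and a vertex $x$ at distance at least two from both of its ends. Lifts of a gap form a gap.

**Step 1: the structure of a gap.** Let $(e,x)$ be a gap in an active $P$, where $e$ has ends $h,t$. Consider the $\{h,t\}$-covers. In an active full $Q$, every vertex of $Q-\{h,t\}$ is within distance two of a fixed lift $x'$ of $x$, by a path avoiding $h$ and $t$. The transfer principle therefore gives an active full $Q\subseteq A'$, and $T=Q-\{h,t\}$ is a tree.

A path $x',y,z$ in $T$ would violate $(*)$ for the edge $x'y$ and the vertex $z$. So $T$ is a star centered at $x'$. It has at least two leaves because $Q$ is bridgeless. Hence $Q$ has at least five vertices, and it has a gap.

Each leaf $y$ has an edge $a$ to $\{h,t\}$, say to $h$. If this were its only such edge, then $t$ would be at distance at least three from $y$ in $Q-a$, contrary to $(*)$. Projecting to $P$, we obtain:

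> (6) If $(e,x)$ is a gap in an active pattern, then every vertex other than $x$ and the ends of $e$ has at least two edges to the ends of $e$.

**Step 2: there are no gaps.** Otherwise, Step 1 provides an active $P$ with at least five vertices and a gap $(e,x)$. Choose an edge at $x$, with other end $y$, and consider the $\{x,y\}$-covers for this edge. The vertex $y$ is not an end of $e$.

An active full $Q$ contains a lift $e'$ of $e$, and $(e',x)$ is a gap. In $A$, statement (6) confines $Q$ to the sheet of $e'$. Hence there is an active full $Q\subseteq A'$. It has a vertex $z$ other than $x$, $y$, and the ends of $e'$. By (6), $z$ and the ends of $e'$ span a cycle of length at most three in $A'-\{x,y\}$. This contradicts the girth of that graph.

**Step 3: unfolding at an edge.** Let $P$ be active, let $e$ have ends $h,t$, and suppose that $P-\{h,t\}$ has an edge. An active full $Q$ contains a lift of that edge. Since $Q$ has no gap, in $A$ it lies in one sheet. Hence there is an active full $Q\subseteq A'$, which we call an *unfolding at $e$*.

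The graph $Q-\{h,t\}$ has an edge, no gap, and no short cycle. It is therefore a star with single edges. Indeed, every other vertex is adjacent to an end of a fixed edge $uv$. If $u$ and $v$ had further neighbors $u'$ and $v'$, then $(uu',v')$ would be a gap.

By projection, all edges of $P-\{h,t\}$ share a vertex. So no active pattern has a cycle of length three or four that is disjoint from an edge.

**Step 4: reaching a basic pattern.** Since there are no gaps, the underlying simple graph of an active pattern is complete multipartite. An active pattern with at most three vertices is basic, so assume there is none.

Suppose that all active patterns have four vertices. Then unfoldings are isomorphisms, so no parallel pair is disjoint from an edge. The underlying graph is $K_{1,3}$, $K_{2,2}$, $K_{1,1,2}$, or $K_4$. The pattern is accordingly a thick star, a book, a book, or a tetrahedron.

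Otherwise, take an active $P$ with at least five vertices. At most two vertices lie outside a largest part. To see this, suppose that three do.

- If all parts are singletons, then $P$ contains $K_5$.
- If the largest part has at least two vertices and two of the three outside vertices are adjacent, there is a triangle disjoint from an edge.
- If the three are pairwise nonadjacent, then $P$ contains $K_{3,3}$.

Each case contradicts Step 3. If one vertex lies outside, then $P$ is a thick star. If two do, then $P$ has poles $u,v$ and at least three pages, possibly with parallel edges between pages and poles.

In the latter case, unfold at an edge joining $u$ to a page $z$. The star $Q-\{u,z\}$ has its center above $v$ and its leaves above the other pages. These leaves are not adjacent to $z$, so they are adjacent to $u$. By fullness, $z$ is adjacent to the center. Thus $Q$ again has two poles and at least three pages, and every page other than $z$ has a single edge to the pole above $v$.

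Having a single edge to a pole is inherited by lifts. A second unfolding, at an edge from $u$ to another page, gives every page a single edge to the pole above $v$. Two more unfoldings do the same for $u$. The result is an active book. ∎

### D.2. Proof for Theorem 4.5

If $B$ is not a book, then $\widehat I_B$ is supported on $B$. If $B$ is a book, then $\widehat I_B(P)$ counts the configurations whose spine and paths have union $P$. Such a $P$ has two poles and at least two pages, each adjacent to both poles. All these patterns satisfy $(*)$.

If two of the paths share a page, then $P$ has a parallel pair disjoint from an edge, which no basic pattern has. Otherwise $P\cong B$. So for basic $B$ and $P$,
$$\widehat I_B(P)\ne0\iff P\cong B.\tag{7}$$

**Sufficiency.** Let $H=\sum c_BI_B$. By $(*)$, replacing $F$ with $F[U]$ does not change $\partial H(F+e,e)$. In $F[U]$, the depth-1 tree of a vertex gives its edges to $h$ and $t$. These data determine the contributions of thick stars and of any sum of functions of induced subgraphs on at most three vertices. The depth-2 trees give the same data for both ends of each edge, and so determine the contributions of tetrahedra.

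For books, first drop the requirement that the paths do not all have the same middle vertex. This changes $H$ by a sum of functions of induced three-vertex subgraphs, which we have already handled. What remains is a sum, over ordered pairs $(u,v)$, of a function of the edges between them and of the numbers of two-step paths with each word.

Adding $e$ affects only the pairs that meet $\{h,t\}$. For $(h,v)$ and $(v,h)$, the depth-2 tree of $v$ gives these data both before and after the addition, since the new paths consist of $e$ and an edge between $t$ and $v$. Pairs containing $t$ are symmetric. So $\partial H$ is a function of the depth-2 view, and Lemma 3.4 applies.

**Necessity.** Given the energy $H$ of an exact model, put $c_B=\widehat H(B)/\widehat I_B(B)$. The derivative of $H-\sum c_BI_B$ is $\{h,t\}$-invariant, and its active patterns satisfy $(*)$. By (7), none of them is basic. By Proposition D.1, this energy is zero. ∎

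### D.3. Proof for Proposition 4.6

Call $u,v$ *mutual* if both $(u,r,v)$ and $(v,r,u)$ are present. Let $H(F)$ count the components $C$ of the graph of mutual pairs for which $F[C]\cong J$. This energy has the stated values, and it remains to compute $\partial H$ from the view.

Only components containing $h$ or $t$ can change. If $h$ and $t$ are not adjacent in $F$, then they are mutual neither before nor after $e$ is added, and the score is zero. If they are adjacent, then $U$ contains every vertex within distance two of either.

In that case fix $z\in\{h,t\}$ and one of the KGs $F$ and $F+e$. Let $C$ consist of $z$ and its mutual neighbors. The depth-1 trees identify the members of $C$. The depth-2 trees give the number of $s$-predecessors of each member within $C$. If these numbers are not distinct, then $C$ does not induce $J$. If they are distinct, they name the members. The depth-3 trees then give the KG induced on $C$, and tell whether an outside vertex is mutual with a member.

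Thus the view decides whether the component of $z$ induces $J$ and, if so, whether it contains the other end of $e$. This determines $\partial H$. ∎

## E. Proof for Generalization and Stability

### E.1. Proof for Corollary 5.1

The difference of the two models is exact by Lemma 3.4. Its energy $H$ has zero coefficients on two-vertex patterns. For a cycle $C$ of length between $3$ and $L+1$, Lemma C.1 gives $0=\partial H(C,e)=\widehat H(\{e\})+\widehat H(C)$. So no cycle is active, and $H=0$ by Proposition C.2. ∎

### E.2. Proof for Corollary 5.2

Suppose that some active pattern has at least three vertices. By Proposition C.2 there is a longest active cycle $C$, of length $k\ge3$, and no active pattern has more than $k$ vertices.

Fix $e\in C$, and form $C_m$ by replacing a vertex outside $e$ with $m$ twins. By Lemma C.1, the only subsets containing $e$ that can be active are $\{e\}$ and the $m$ copies of $C$. Hence
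$$\partial H(C_m,e)=\widehat H(\{e\})+m\widehat H(C),$$
which is unbounded in $m$. A bounded exact model therefore has a pairwise energy. ∎

### E.3. Proof for Theorem 5.3

By Lemma 3.4, a function on views is exact if and only if it satisfies all equations
$$f(F,e)+f(F+e,e')=f(F,e')+f(F+e',e)$$
and, in the tail-readout case, the equations identifying the two queries for each triplet. Indeed, these say that the sum of the scores does not depend on the order of insertion or on the direction of the queries. Each equation involves at most four views.

Let $\mathcal X$ be the finite set of views in KGs of maximum degree at most $\Delta$. Let $W\subseteq\mathbb R^{\mathcal X}$ be the space of restrictions of exact models, and choose linear forms $\lambda_1,\dots,\lambda_j$ with common kernel $W$.

Each $\lambda_i$ is a finite linear combination of the equations. Otherwise, the vector space freely spanned by all views would carry a linear functional that vanishes on every equation but not on $\lambda_i$. That functional would be an exact model whose restriction lies outside $W$.

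Let $n_0$ bound the number of entities in the finitely many equations used, and realize these equations on the first $n_0$ entities. Adding $F_0$ changes none of their views. By (1), the function $\ln\pi+b$ satisfies them exactly, so $f$ satisfies each up to $4\varepsilon$. Hence $|\lambda_i(f)|\le C'\varepsilon$ for a constant $C'$ that depends only on the chosen combinations.

Finally, $\max_i|\lambda_i|$ is a norm on the finite-dimensional space $\mathbb R^{\mathcal X}/W$. The restriction of $f$ is therefore within $C\varepsilon$ of $W$ in the maximum norm. ∎
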